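# Combinatorial Rotting Bandits under General Action Constraints: Sublinear Regret Is Possible Exactly for Series-Parallel Families

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rested rotting bandits in which the agent pulls a feasible set of at most $m$ out of $K$ arms in each round, and every pull may lower the mean reward of the pulled arm. With one pull per round, rotting is known to leave the minimax regret unchanged up to logarithmic factors. We determine the action families for which learning remains possible. If the family is series-parallel, a UCB algorithm with adaptive windows has regret $\tilde O(\sqrt{mKT})$ against the best sequence of $T$ actions, matching the stationary worst case. For every other family, every policy has regret at least $\lfloor T/2\rfloor/4$, even without noise. The same algorithm collects a $1-1/e$ fraction of the optimum on every family, and a $1-\lfloor m^2/4\rfloor/m^2\ge 3/4$ fraction in multiple-play bandits, in both cases up to an additive $\tilde O(\sqrt{mKT})$. Neither fraction can be improved against an adaptive adversary.

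## 1 Introduction

In a multi-armed bandit problem, an agent repeatedly chooses among arms and learns their quality from noisy rewards [11]. In many applications an arm wears out with use: a recommended item becomes familiar, or an advertisement exhausts its audience. *Rested rotting bandits* model this by letting the mean reward of each arm be an unknown nonincreasing function of its number of pulls [6, 12]. The agent is compared with the best sequence of actions, so it is charged for the future consequences of its choices.

For one pull per round, Heidari et al. [6] showed that it is optimal always to pull the arm with the largest current mean. Seznec et al. [16, 17] obtained regret $\tilde O(\sqrt{KT})$ under noise, which is the stationary rate. Later work has examined how far this conclusion extends. It fails when arms also decay with time [17]. It holds when a pull rots all arms of a cluster, but not for general interaction graphs [5]. With infinitely many arms, the regret depends on the amount of rotting [9]. All of these results concern a single pull per round.

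Applications often require several pulls at once, such as a slate of items, a matching, or a route. In the stationary case these *combinatorial semi-bandits* are well understood [1, 4, 10], and every action family admits regret $\tilde O(\sqrt{mKT})$ [10]. This raises the question we address: **for which action families can rested rotting rewards be learned, and how much reward can be secured for the others?** To our knowledge it has remained unanswered even for choosing two arms out of three.

That small case shows why several pulls change the problem. Let arm $a$ have constant mean $1/2$. Let arms $b$ and $c$ have mean $1$ for their first $T/2$ pulls, after which they either stay at $1$ or drop to $0$. If they stay, the agent should always play $\{b,c\}$. If they drop, it should always play $a$ and let $b$ and $c$ share the other slot. The two cases look identical for half of the horizon, and a missed pull of $a$ cannot be made up later.

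We show that this example, its extension to larger sets, and one configuration of four arms are the only obstacles to learning. The families that avoid them are those built from single arms by "and" and "or" compositions.

The noiseless parts of our analysis have predecessors in combinatorial optimization. The optimality of greedy algorithms on series-parallel networks is due to Bein et al. [2] and was developed by Hoffman [7]. The factor $1-1/e$ for greedy maximization is classical [14], and the factor $3/4$ is known for the utilization of greedy schedules [18]. Noise adds a difficulty. A drifting mean can only be tracked with cumulative error of order $T^{2/3}$, so substituting estimates into these arguments does not give the stationary rate. Our proofs avoid paying this tracking error.

**Table 1.** Bounds on the $\alpha$-regret. All upper bounds are for Algorithm 1.

| Action family | $\alpha$ | Upper bound | Lower bound |
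|---|---|---|---|
| Series-parallel | $1$ | $\tilde O(\sqrt{mKT})$, Theorem 3.1 | $\Omega(\sqrt{mKT})$ in the worst case, Proposition 4.2 |
| Every other family | $1$ | $mT$, trivially | $\lfloor T/2\rfloor/4$, Theorem 4.1 |
| General | $1-1/e$ | $\tilde O(\sqrt{mKT})$, Theorem 3.2 | $\Omega(T)$ on some family for any larger $\alpha$, Theorem 4.5† |
| Any $m$ of $K$ arms | $1-\lfloor m^2/4\rfloor/m^2$ | $\tilde O(\sqrt{mKT})$, Theorem 3.3 | $\Omega(T)$ for any larger $\alpha$ and large $K$, Theorem 4.5† |

† Against an adaptive adversary. The other lower bounds use an oblivious one.

**Summary of our Contributions.**

- We classify all action families. The minimax regret is $0$, $\tilde\Theta(\sqrt T)$, or $\Theta(T)$, and it is sublinear exactly for series-parallel families. This holds for both oblivious and adaptive adversaries.
- We show that one algorithm, which accesses the family only through linear maximization, attains the stationary worst-case rate on series-parallel families.
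- For general families and for multiple plays, we prove approximation guarantees with an additive term of the same order, and we show that their ratios are optimal against an adaptive adversary.

## 2 Problem Statement

There are $K$ arms, a horizon $T\ge2$, and a known family $\mathcal A\subseteq 2^{[K]}$ of actions, where $[K]=\{1,\dots,K\}$. Every arm belongs to some action, and $m=\max_{A\in\mathcal A}|A|$. Mean rewards are given by an unknown *table* $\mu$, that is, an array with
$$1\ge\mu_i(1)\ge\mu_i(2)\ge\dots\ge\mu_i(T+1)\ge0\qquad\text{for all } i\in[K].$$

In round $t$ the agent selects $A_t\in\mathcal A$ and observes one reward for each arm in $A_t$. The $n$-th pull of arm $i$ returns $r_i(n)=\mu_i(n)+\eta_i(n)$. Given the past and $A_t$, each noise term is centered and $1$-sub-Gaussian. Noise terms in the same round may be dependent.

Let $N_i(t)$ count the pulls of arm $i$ in the first $t$ rounds, and write $N_i=N_i(T)$. For a table $\mu$ and a vector $y$ of counts, let
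$$F_i^\mu(n)=\sum_{k=1}^n\mu_i(k),\qquad F^\mu(y)=\sum_{i=1}^KF_i^\mu(y_i).$$
Let $\mathcal N_T$ be the set of count vectors of all sequences of $T$ actions, and let $\mathrm{OPT}(\mu)=\max_{y\in\mathcal N_T}F^\mu(y)$. The *$\alpha$-regret* of a policy $\pi$ is
$$R^\pi_\alpha(T)=\alpha\,\mathrm{OPT}(\mu)-F^\mu(N).$$
The *regret* is $R^\pi_1(T)$. For a fixed table and one pull per round, it is the regret studied in [12, 16, 17].

**Assumption 2.1 (Adversary).** An *oblivious* adversary fixes the table in advance. An *adaptive* adversary fixes the entries $\mu_i(1)$ in advance and chooses $\mu_i(n+1)\in[0,\mu_i(n)]$ after the $n$-th pull of arm $i$, using the history and possibly its own randomness. After round $T$ it fills in the remaining entries, and $\mathrm{OPT}$ is evaluated on the completed table.

Choosing the decay after each pull follows Kim et al. [9]. Evaluating the optimum in hindsight corresponds to the adaptive offline adversary of competitive analysis [3]. Our upper bounds hold for both adversaries.

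**Remark 2.2.** We take $\mathcal A$ to be closed under subsets, which loses no generality. Adding subsets does not change $\mathrm{OPT}$, because $F^\mu$ is nondecreasing. It only gives the agent more options in our lower bounds. Our algorithm maximizes nonnegative weights with arbitrary tie-breaking, so it can always choose an action of the original family.

**Definition 2.3.** *Series-parallel* families are defined recursively. The family $\{\emptyset,\{i\}\}$ on one arm is series-parallel. If $\mathcal A_1$ and $\mathcal A_2$ are series-parallel families on disjoint sets of arms, then so are their *product* $\{A_1\cup A_2:A_1\in\mathcal A_1,\ A_2\in\mathcal A_2\}$ and their *union* $\mathcal A_1\cup\mathcal A_2$.

For example, "show one video, or else one article and one advertisement" is a series-parallel constraint. Any family that is not series-parallel contains a simple witness.

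**Proposition 2.4.** If $\mathcal A$ is not series-parallel, then it contains one of the following *obstructions*:

(i) a set $C\notin\mathcal A$ with $|C|\ge3$, all of whose proper subsets are actions;

(ii) four arms $a,b,c,d$ such that the maximal actions contained in $\{a,b,c,d\}$ are $\{a,b\}$, $\{b,c\}$ and $\{c,d\}$.

*Proof.* See Appendix A.2. ∎

## 3 Algorithm and Regret Analysis

Algorithm 1 keeps an index for each arm and plays an action with the largest total index, as in combinatorial UCB [4, 10]. Since means only decrease, every window of past rewards gives an upper confidence bound on the next mean. The index is the smallest of these bounds, as in RAW-UCB [17], with windows restricted to doubling lengths as in [9]. We also take a running minimum, so that the indices themselves form a table. Set
$$\beta=\sqrt{2\log(2KT^3)},\qquad B=3\beta .$$

> **Algorithm 1: Combinatorial UCB with Adaptive Windows**
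>
> Set $U_i(1)=1$ for every arm $i$.
>
> For $t=1,\dots,T$:
>
> 1. Let $u_{i,t}=U_i(N_i(t-1)+1)$. Play any $A_t\in\arg\max_{A\in\mathcal A}\sum_{i\in A}u_{i,t}$.
> 2. For each $i\in A_t$, with $n=N_i(t)$, compute
> $$W=\min_{h\in\{1,2,4,\dots\},\ h\le n}\Big\{\frac1h\sum_{k=n-h+1}^n r_i(k)+\frac{\beta}{\sqrt h}\Big\}$$
> and set $U_i(n+1)=\max\{0,\min\{U_i(n),W\}\}$.

Each round takes one linear maximization over $\mathcal A$ and, using prefix sums, $O(m\log T)$ further operations.

**Series-Parallel Families.** On these families the algorithm competes with the full optimum.

**Theorem 3.1.** If $\mathcal A$ is series-parallel, then the policy $\pi$ of Algorithm 1 satisfies
$$\mathbb E[R^\pi_1(T)]\le B\sqrt{mKT}+2K .$$

The bound does not depend on the depth of the decomposition, and the algorithm does not need to know the decomposition. For $m=1$ it recovers the rate of [16, 17].

*Proof sketch.* By induction on the decomposition, we find a price $p_i$ for each arm, lying between its last two indices, such that every played action has maximum total price. Hence $\langle p,y-N\rangle\le0$ for all $y\in\mathcal N_T$. Because the index is a minimum over windows of all scales, $p_i$ is a supergradient of the concave function $F_i^\mu$ at $N_i$ up to an error $B\sqrt{N_i}+1$. Each arm therefore contributes a single error term, however its mean has moved. Appendix A.4 gives the details. ∎

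**General Families.** Without any structure, the algorithm still secures a constant fraction of the optimum.

**Theorem 3.2.** For every $\mathcal A$, the policy $\pi$ of Algorithm 1 satisfies
$$\mathbb E[R^\pi_{1-1/e}(T)]\le48B\log_2(2T)\sqrt{mKT}+3K .$$

*Proof sketch.* We decompose the rewards into levels $\theta\in[0,1)$. At each level, the usual greedy inequality has slack for every arm whose index falls to $\theta$ at a pull count different from its optimal count. This slack pays for a delay in noticing the fall, and so allows long windows in the analysis. The remaining estimation error is $\tilde O(\sqrt{mKT})$. Appendices A.5 and A.6 give the details. ∎

**Multiple Plays.** When any $m$ arms may be pulled together, the fraction improves to
$$\alpha_m=1-\frac{\lfloor m^2/4\rfloor}{m^2}.$$
Thus $\alpha_1=1$, $\alpha_3=7/9$, and $\alpha_m=3/4$ for even $m$.

**Theorem 3.3.** If $\mathcal A=\{A\subseteq[K]:|A|\le m\}$, then the policy $\pi$ of Algorithm 1 satisfies
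$$\mathbb E[R^\pi_{\alpha_m}(T)]\le94B\sqrt{mKT}+2K .$$

*Proof.* See Appendix A.7. ∎

**The Best Ratio for a Given Family.** On a particular family, another policy may achieve a better ratio than Algorithm 1. Call $\alpha\in[0,1]$ *attainable* for $\mathcal A$ if some policy, given $T$, has $\mathbb E[R^\pi_\alpha(T)]\le o(T)$ uniformly over adaptive adversaries.

**Proposition 3.4.** For every $\mathcal A$, a ratio is attainable with noise if and only if it is attainable without noise.

*Proof.* See Appendix A.8. ∎

## 4 Regret Lower Bounds

We first show that the assumption of Theorem 3.1 is necessary. All results in this section allow randomized policies that know $T$.

**Theorem 4.1.** Suppose that $\mathcal A$ contains an obstruction. Then there are two fixed tables such that, even without noise, every policy $\pi$ satisfies
$$\mathbb E[R^\pi_1(T)]\ge\lfloor T/2\rfloor/4$$
on at least one of them.

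*Proof.* See Appendix A.9. ∎

For series-parallel families, stationary instances already account for the rate in Theorem 3.1. The second part below is the construction of Kveton et al. [10].

**Proposition 4.2.** If $\mathcal A\ne2^{[K]}$ is series-parallel, then every policy has expected regret at least $\sqrt T/27$ on some stationary instance. If $K=km$ with $k\ge2$ and $T\ge k$, there is a series-parallel family on which this lower bound improves to $m\sqrt{(k-1)T}/27=\Omega(\sqrt{mKT})$.

*Proof.* See Appendix A.10. ∎

When $\mathcal A=2^{[K]}$, pulling every arm in every round is optimal. Propositions 2.4 and 4.2 and Theorems 3.1 and 4.1 therefore give a complete classification.

**Corollary 4.3.** Fix $\mathcal A$ and either type of adversary. As $T\to\infty$, the minimax expected regret is

- $0$ if $\mathcal A=2^{[K]}$;
- $\tilde\Theta(\sqrt T)$ if $\mathcal A\neq2^{[K]}$ is series-parallel;
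- $\Theta(T)$ otherwise.

In particular, $\mathcal A$ is series-parallel if and only if it contains no obstruction.

**Remark 4.4.** The classification is easy to apply to standard families.

- *Multiple plays.* Sublinear regret is possible exactly when $m\in\{1,K\}$. Otherwise any $m+1$ arms form obstruction (i).
- *Matroids.* It is possible exactly when no circuit has three or more elements, that is, when the constraint is to take at most one arm from each block of a partition.
- *Matchings in a simple graph.* Obstruction (i) never occurs, and obstruction (ii) corresponds to a path with four edges. Sublinear regret is possible exactly when the graph has no such path.

We next show that the ratios in Theorems 3.2 and 3.3 cannot be raised.

**Theorem 4.5.** In each of the following cases, there are a constant $c>0$ and a noiseless adaptive adversary such that every policy satisfies $R^\pi_\alpha(T)\ge cT-2K$ with probability one.

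(a) Any $\alpha>1-1/e$, for a suitable laminar matroid $\mathcal A$ depending only on $\alpha$.

(b) Any $m\ge2$ and $\alpha>\alpha_m$, for $\mathcal A=\{A\subseteq[K]:|A|\le m\}$ with $K$ sufficiently large in terms of $m$ and $\alpha$.

For deterministic policies, an oblivious adversary suffices.

*Proof.* See Appendix A.11. ∎

## 5 Conclusion

With several pulls per round, the learnability of rested rotting rewards is decided by the action family. Series-parallel families admit the stationary regret rate, and all other families force linear regret. One adaptive-window algorithm attains this rate when it is possible. It also attains the best worst-case ratios against an adaptive adversary, both for general families and for multiple plays.

## A Appendix

### A.1 Limitations & Discussion

Corollary 4.3 holds for both adversaries. The optimality of the constants $1-1/e$ and $\alpha_m$ is proved only against an adaptive adversary, or for deterministic policies. We do not determine the best constants for randomized policies against an oblivious adversary, although Theorem 4.1 shows that the best ratio is below $1$ on every family that is not series-parallel.

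The factor $\sqrt{mK}$ in Theorem 3.1 is tight in the worst case over series-parallel families, with noise that may be correlated within a round. It need not be tight for each individual family.

### A.2 Proof of Proposition 2.4

We use the following theorem of Seinsche [15]. If a graph on at least two vertices has no induced path on four vertices, then the graph or its complement is disconnected.

Suppose that $\mathcal A$ has no obstruction. We show by induction on $K$ that it is series-parallel, the case $K=1$ being immediate. Let $G$ be the graph whose edges are the two-element actions. Since (i) does not occur, every minimal non-action is a pair, so the actions are exactly the cliques of $G$. Since (ii) does not occur, $G$ has no induced path on four vertices.

The arms therefore split into two nonempty parts with either no edges or all edges between them. Accordingly, $\mathcal A$ is the union or the product of its restrictions to the two parts. Neither restriction has an obstruction, so both are series-parallel by induction. ∎

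### A.3 Properties of the Index

Let $E$ be the event that
$$\Big|\sum_{k=n-h+1}^n\eta_i(k)\Big|\le\beta\sqrt h\qquad\text{for all } i\in[K] \text{ and } 1\le h\le n\le N_i .$$
Lemma A.4 gives $\mathbb P(E^c)\le1/T$. Since $R^\pi_\alpha(T)\le mT$ for $\alpha\le1$, the event $E^c$ contributes at most $m\le K$ to the expected $\alpha$-regret. In Appendices A.4–A.7 we work on $E$.

**Lemma A.1.** On $E$, the following hold for every arm $i$ and every $0\le n\le N_i$.

(a) $U_i(n+1)\ge\mu_i(n+1)$.

(b) For every $1\le h\le n$,
$$U_i(n+1)\le\frac1h\sum_{k=n-h+1}^n\mu_i(k)+\frac B{\sqrt h}.$$

*Proof.* Every window bound computed during the first $n$ pulls is at least the average mean over its window, which is at least $\mu_i(n+1)$. The initial index is $1$. This proves (a).

For (b), let $h'$ be the largest power of two not exceeding $h$. The bound from the window of length $h'$ is at most the average of the last $h'$ means plus $2\beta/\sqrt{h'}$. By monotonicity, that average is at most the average of the last $h$ means. Also $2\beta/\sqrt{h'}\le B/\sqrt h$. The right side of (b) is nonnegative, so taking the maximum with $0$ preserves the inequality. ∎

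Extend the indices by $U_i(n)=U_i(N_i+1)$ for $n>N_i+1$. Then $U$ is a table, and Lemma A.1(a) gives $U\ge\mu$ entrywise. From now on, $y\in\mathcal N_T$ denotes an optimal count vector for $\mu$, so that
$$\mathrm{OPT}(\mu)=F^\mu(y)\le F^U(y).\tag{1}$$

### A.4 Proof of Theorem 3.1: Regret Upper Bound for Series-Parallel Families

Consider a table $U$ and actions $A_1,\dots,A_n$, where $0\le n\le T$. For $1\le t\le n+1$, let
$$g_t=\max_{A\in\mathcal A}\sum_{i\in A}U_i(N_i(t-1)+1).$$
The sequence $g_t$ is nonincreasing. Call the actions *greedy for $U$* if each $A_t$ attains $g_t$. We use the conventions $g_0=U_i(0)=\infty$ and $p(A)=\sum_{i\in A}p_i$.

**Lemma A.2.** Let $\mathcal A$ be series-parallel and let $A_1,\dots,A_n$ be greedy for $U$. For every real $\lambda$ with $g_{n+1}\le\lambda\le g_n$, there are real prices $p_i$ such that

- $U_i(N_i(n)+1)\le p_i\le U_i(N_i(n))$ for every arm $i$;
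- $p(A)\le\lambda$ for every $A\in\mathcal A$;
- $p(A_t)=\lambda$ for every $t\le n$.

*Proof.* We use induction on the decomposition of $\mathcal A$.

*One arm.* Take $p_i=\lambda$. If the arm is pulled in every round, then $g_t=U_i(t)$ and the claims follow. Otherwise $\emptyset$ was greedy in some round, so the index was $0$ from then on. Then $\lambda=0=U_i(N_i(n)+1)$, and the claims again follow.

*Product.* The restrictions of the actions to each factor $j\in\{1,2\}$ form a greedy sequence of length $n$, with values $g^j_t$ satisfying $g_t=g^1_t+g^2_t$. We can therefore write $\lambda=\lambda_1+\lambda_2$ with $g^j_{n+1}\le\lambda_j\le g^j_n$. Apply the induction hypothesis to factor $j$ with $\lambda_j$, and combine the two price vectors.

*Union.* Assign each round $t$ to one side $j$ with $A_t\in\mathcal A_j$. The $n_j$ rounds assigned to side $j$ form a greedy sequence for $\mathcal A_j$, with values $g^j_1,\dots,g^j_{n_j+1}$. We have $g^j_{n_j+1}\le g_{n+1}\le\lambda$. If $n_j\ge1$ and $t$ is the last round assigned to side $j$, then $g^j_{n_j}=g_t\ge g_n\ge\lambda$. If $n_j=0$, then $g^j_{n_j}=\infty$. The induction hypothesis thus applies to both sides with the same $\lambda$. Every action lies on one side, so the combined prices have the required properties. ∎

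The actions of Algorithm 1 are greedy for its index table. Lemma A.2 with $n=T$ and $\lambda=g_T$ gives prices with
$$\langle p,y\rangle\le\lambda T=\langle p,N\rangle.\tag{2}$$
We claim that for every arm,
$$F_i^\mu(y_i)-F_i^\mu(N_i)\le p_i(y_i-N_i)+B\sqrt{N_i}+1.\tag{3}$$

If $y_i\ge N_i$, then $\mu_i(k)\le U_i(N_i+1)\le p_i$ for every $k>N_i$, which proves (3).

If $y_i<N_i$, let $h=N_i-1-y_i\ge0$. Using $p_i\le U_i(N_i)\le1$, and Lemma A.1(b) with $n=N_i-1$ when $h\ge1$, we obtain
$$p_i(N_i-y_i)\le1+h\,U_i(N_i)\le1+\sum_{k=y_i+1}^{N_i-1}\mu_i(k)+B\sqrt h .$$
The sum is at most $F_i^\mu(N_i)-F_i^\mu(y_i)$, so (3) holds here as well.

Since $\sum_iN_i\le mT$, the Cauchy–Schwarz inequality gives
$$\sum_i\sqrt{N_i}\le\sqrt{mKT}.\tag{4}$$
Summing (3) and using (2) and (4) yields $R_1^\pi(T)\le B\sqrt{mKT}+K$ on $E$. Adding the contribution of $E^c$ completes the proof. ∎

### A.5 From Indices to Means

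Fix a level $\theta\in[0,1)$. Arm $i$ *survives* level $\theta$ if $U_i(N_i+1)>\theta$. Define
$$b_i(\theta)=|\{n\le N_i:U_i(n)>\theta\}|,\qquad
o_i(\theta)=\begin{cases}y_i&\text{if } i\text{ survives level }\theta,\\ \min\{y_i,b_i(\theta)\}&\text{otherwise.}\end{cases}$$
Writing each index as an integral of indicators gives
$$F^U(N)=\int_0^1\sum_ib_i(\theta)\,d\theta,\qquad F^U(y)=\int_0^1\sum_io_i(\theta)\,d\theta.\tag{5}$$

The next lemma shows that, after a suitable slack is subtracted from $b_i$, its integral exceeds the true reward only by square-root terms.

**Lemma A.3.** Fix an arm $i$. Partition $[N_i]$ into consecutive, possibly empty, intervals $I_1,\dots,I_J$. Let $c_1,\dots,c_J\in(0,1]$, and let $Y\subset\mathbb R$ have one or two elements. Define
$$\varphi(n)=c_j\operatorname{dist}(n,Y)\ \text{ for } n\in I_j,\qquad\varphi(0)=\varphi(N_i+1)=0 .$$
Let $s_i(\theta)=0$ if $i$ survives level $\theta$, and $s_i(\theta)=\varphi(b_i(\theta))$ otherwise. Then, on $E$,
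$$\int_0^1\big(b_i(\theta)-s_i(\theta)\big)\,d\theta\le F_i^\mu(N_i)+1+B\Big(2(J+1)\sqrt{N_i}+10\sum_{j=1}^J\sqrt{|I_j|/c_j}\Big).$$

The statement is deterministic on $E$, so the intervals, the constants and $Y$ may depend on the whole run.

*Proof.* We drop the subscript $i$. For $k\in[N]$, let $n(k)$ be the least $n\in\{k+1,\dots,N+1\}$ with $n-k\ge\varphi(n)$. It exists because $\varphi(N+1)=0$. Let $d(k)=n(k)-k$. Lemma A.1(b), applied to the window $k,\dots,n(k)-1$, gives
$$U(n(k))-\mu(k)\le B/\sqrt{d(k)}.\tag{6}$$

Fix $\theta$, and let
$$\bar b=|\{n\le N+1:U(n)>\theta\}|,\qquad b'=|\{n\le N:\mu(n)>\theta\}|.$$
Then $\bar b\ge b(\theta)$ and $s(\theta)=\varphi(\bar b)$. Consider the integers $k$ with
$$b'<k\le\bar b-\max\{1,\lceil\varphi(\bar b)\rceil\}.$$
There are at least $b(\theta)-s(\theta)-b'-1$ of them. Each lies in $[N]$ and satisfies $n(k)\le\bar b$, and hence $\mu(k)\le\theta<U(n(k))$. Therefore
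$$b(\theta)-s(\theta)\le b'+1+|\{k\in[N]:\mu(k)\le\theta<U(n(k))\}| .$$
The integral of $b'$ over $\theta$ is $F^\mu(N)$. Integrating and using (6) gives
$$\int_0^1(b-s)\,d\theta\le F^\mu(N)+1+B\sum_{k=1}^Nd(k)^{-1/2}.$$

To bound the last sum, put $I_{J+1}=\{N+1\}$ and group the values of $k$ by the interval $I_j$ containing $n(k)$. Those with $k\notin I_j$ satisfy $d(k)\ge\min I_j-k\ge1$. They contribute at most $\sum_{l=1}^Nl^{-1/2}\le2\sqrt N$ for each of the $J+1$ intervals.

Now suppose that $k$ and $n(k)$ both lie in $I_j$, so that $j\le J$. Then
$$d(k)\ge c_j\operatorname{dist}(n(k),Y)\ge c_j\operatorname{dist}(k,Y)-d(k).$$
Since also $d(k)\ge1\ge c_j$, we have $3d(k)\ge c_j(1+\operatorname{dist}(k,Y))$. For each $z\in Y$, summing separately over the two sides of $z$ gives
$$\sum_{k\in I_j}(1+|k-z|)^{-1/2}\le2\sqrt{2|I_j|}.$$
These values of $k$ therefore contribute at most $4\sqrt{6|I_j|/c_j}\le10\sqrt{|I_j|/c_j}$. ∎

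### A.6 Proof of Theorem 3.2: Regret Upper Bound for General Families

We use the geometric weights of the classical greedy analysis [14] and keep track of the slack. Let $w_t=(1-1/T)^{T-t}$ for $0\le t\le T$. Then
$$\frac14\le w_0\le\frac1e,\qquad w_t-w_{t-1}=\frac{w_t}T\ge\frac1{4T}.$$

The vector $y/T$ is an average of indicator vectors of actions. The choice of $A_t$ therefore gives $\sum_iu_{i,t}(\mathbf 1\{i\in A_t\}-y_i/T)\ge0$. Multiply by $w_t$, sum over $t$, and decompose into levels to obtain
$$\int_0^1\sum_iG_i(\theta)\,d\theta\ge0,\qquad\text{where } G_i(\theta)=\sum_{t:\,u_{i,t}>\theta}w_t\Big(\mathbf 1\{i\in A_t\}-\frac{y_i}T\Big).\tag{7}$$

**Choice of slack.** Let $\ell(t)=\min\{t,T+1-t\}$. Split each half of $[T]$ into the intervals on which $\ell(t)\in[2^l,2^{l+1})$, for $l=0,1,\dots$. This gives $J\le2\log_2(2T)$ time intervals. If interval $j$ has exponent $l$, then it contains at most $2^l$ rounds, and we set $c_j=2^l/(4T)$.

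For arm $i$, let $I_{ij}$ be the set of pull numbers occurring in time interval $j$. Define $s_i$ as in Lemma A.3, with these intervals and $Y=\{y_i\}$. Since $\sum_i|I_{ij}|\le m2^l$, the Cauchy–Schwarz inequality gives
$$\sum_i\sqrt{|I_{ij}|/c_j}\le2\sqrt{mKT}\qquad\text{for every }j.\tag{8}$$

**An inequality for each arm and level.** Omitting the argument $\theta$, we claim that
$$b_i-(1-w_0)o_i-G_i\ge s_i-\tfrac14.\tag{9}$$

If $i$ survives, then $u_{i,t}>\theta$ in all rounds, so $G_i\le b_i-(1-w_0)y_i$. Here $o_i=y_i$ and $s_i=0$, and (9) holds.

If $i$ does not survive and $b_i=0$, then $o_i=G_i=s_i=0$, and (9) holds.

In the remaining case, let $\tau$ be the round of the $b_i$-th pull. Then $u_{i,t}>\theta$ exactly when $t\le\tau$, so $G_i\le w_\tau b_i-(w_\tau-w_0)y_i$. As $o_i=\min\{y_i,b_i\}$,
$$\begin{aligned}
b_i-(1-w_0)o_i-G_i&\ge(1-w_\tau)(b_i-y_i)_++(w_\tau-w_0)(y_i-b_i)_+\\
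&\ge\frac{\min\{\tau,T-\tau\}}{4T}\,|b_i-y_i|\\
&\ge\frac{\ell(\tau)}{4T}\,|b_i-y_i|-\frac14 .
\end{aligned}$$
The last step uses $\min\{\tau,T-\tau\}\ge\ell(\tau)-1$ and $|b_i-y_i|\le T$. If $\tau$ lies in time interval $j$, then $\ell(\tau)/(4T)\ge c_j$ and $s_i=c_j|b_i-y_i|$. This proves (9).

**Conclusion.** Sum (9) over the arms and integrate over $\theta$. By (1), (5) and (7),
$$(1-1/e)\,\mathrm{OPT}(\mu)\le(1-w_0)F^U(y)\le\sum_i\int_0^1(b_i-s_i)\,d\theta+\frac K4 .$$
By Lemma A.3, (4) and (8), the right side is at most
$$F^\mu(N)+2K+(22J+2)B\sqrt{mKT}.$$
Finally, $22J+2\le48\log_2(2T)$, and $E^c$ contributes at most $K$. ∎

### A.7 Proof of Theorem 3.3: Regret Upper Bound for Multiple Plays

The case $m=1$ follows from Theorem 3.1, so let $m\ge2$. Write $\alpha=\alpha_m$ and $\rho=1-\alpha\ge2/9$. Fix a level $\theta$, and let
$$x=\frac1{mT}\sum_ib_i(\theta),\qquad o=\frac1{mT}\sum_io_i(\theta)\le1 .$$
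We first prove that
$$x-\alpha o\ge\tfrac1{81}\min\{x,|x-\alpha|\}.\tag{10}$$
If $x\ge\alpha$, this follows from $o\le1$. Assume that $x<\alpha$.

Call arm $i$ *alive* in round $t$ if $u_{i,t}>\theta$. The sum $\sum_ib_i(\theta)$ counts the pulls of alive arms. In each round the algorithm pulls $m$ alive arms, or all of them if there are fewer than $m$.

Let $\tau T$ be the number of rounds with at least $m$ alive arms, and let $\gamma m$ be the number of survivors. Survivors are always alive, so $x<1$ implies $\gamma<1$. In each of the other $(1-\tau)T$ rounds, every survivor is pulled. Thus $o_i-b_i\le T-N_i\le\tau T$ for survivors, while $o_i\le b_i$ for all other arms. It follows that
$$x\ge\tau+\gamma(1-\tau),\qquad o\le x+\gamma\tau,\qquad x-\alpha o\ge\rho x-\alpha\gamma\tau .$$

**Case 1: $\gamma\le1/9$.** Since $\tau\le x$, we have $\rho x-\alpha\gamma\tau\ge x/9$, which gives (10).

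**Case 2: $\gamma>1/9$.** Consider the affine function $\psi(v)=\gamma(v-\gamma)/(1-\gamma)$. The lower bound on $x$ gives $\gamma\tau\le\psi(x)$.

Because $\gamma m$ is an integer, $\gamma(1-\gamma)\le\rho$. Hence $\alpha\le1-\gamma(1-\gamma)$, and $\psi(\alpha)\le\gamma(1-\gamma)\le\rho$. Also $\psi(0)\le-\gamma^2$. Therefore
$$\alpha\gamma\tau\le\alpha\psi(x)=x\psi(\alpha)+(\alpha-x)\psi(0)\le\rho x-(\alpha-x)\gamma^2 .$$
This gives $x-\alpha o\ge(\alpha-x)/81$ and completes the proof of (10).

Next we divide the slack in (10) among the arms. The vectors $b(\theta)=(b_i(\theta))_i$, together with $(0,\dots,0)$ and $(T,\dots,T)$, form a finite chain in the coordinatewise order. The polygonal path through this chain contains a point $z$ with $\sum_iz_i=\alpha mT$. This point is comparable with every $b(\theta)$, so
$$mT\,|x-\alpha|=\sum_i|b_i(\theta)-z_i|.$$
Multiplying (10) by $mT$ now gives, at every level,
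$$\sum_i(b_i-\alpha o_i)\ge\frac1{81}\min\Big\{\sum_ib_i,\sum_i|b_i-z_i|\Big\}\ge\frac1{81}\sum_i\operatorname{dist}(b_i,\{0,z_i\})\ge\sum_is_i .$$
Here $s_i$ is defined as in Lemma A.3, with $J=1$, $c_1=1/81$ and $Y=\{0,z_i\}$. By (1), (5), Lemma A.3 and (4),
$$\alpha\,\mathrm{OPT}(\mu)\le\sum_i\int_0^1(b_i-s_i)\,d\theta\le F^\mu(N)+K+94B\sqrt{mKT}.$$
Adding the contribution of $E^c$ completes the proof. ∎

### A.8 Proof of Proposition 3.4

Zero noise is a special case of our model, which gives one direction. For the other, let $\pi_0$ attain $\alpha$ without noise. In the noisy problem, compute the indices as in Algorithm 1, but let $\pi_0$ choose the actions. Report $U_i(n)$ to $\pi_0$ as the reward of the $n$-th pull of arm $i$.

The entry $U_i(n+1)$ is determined after the $n$-th pull and lies in $[0,U_i(n)]$. Thus $\pi_0$ faces a valid noiseless adaptive adversary with table $U$, and
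$$\mathbb E[\alpha\,\mathrm{OPT}(U)-F^U(N)]\le o(T).$$

Lemmas A.1, A.3 and A.4 do not depend on how the actions are chosen. On $E$ we have $\mathrm{OPT}(\mu)\le\mathrm{OPT}(U)$. Lemma A.3 with $J=1$, $c_1=\varepsilon$ and $Y=\{0\}$ gives
$$(1-\varepsilon)F^U(N)\le F^\mu(N)+K+14B\sqrt{mKT/\varepsilon}.$$
Take $\varepsilon=T^{-1/3}$. Since $F^U(N)\le mT$, we get $F^U(N)-F^\mu(N)\le o(T)$ on $E$. The event $E^c$ changes the expectations by $O(m)$, so $\alpha$ is attainable with noise. ∎

### A.9 Proof of Theorem 4.1: Linear Regret in the Presence of an Obstruction

We choose disjoint sets of arms $Z$ and $H$, and two arms $b,c\in Z$.

- For obstruction (i), pick distinct $a,b,c\in C$, and set $Z=C\setminus\{a\}$ and $H=\{a\}$.
- For obstruction (ii), set $Z=\{b,c\}$ and $H=\{a,d\}$.

In both cases the following hold.

1. $Z$ is an action, and no action containing $Z$ meets $H$.
2. Every action contains at most one arm of $H$.
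3. Each of $Z\setminus\{b\}$ and $Z\setminus\{c\}$ forms an action with some arm of $H$.

Let $L=\lfloor T/2\rfloor$. In table $\mu^+$ the means are constant: $1$ on $Z$, $1/2$ on $H$, and $0$ elsewhere. Table $\mu^-$ is the same, except that $b$ and $c$ have mean $0$ after their first $L$ pulls.

Let $X$ count the rounds $t\le L$ with $Z\subseteq A_t$. The tables agree on the first $L$ pulls of every arm, so $X$ has the same distribution under both.

Under $\mu^+$, always playing $Z$ earns $|Z|$ per round. By properties 1 and 2, an action containing $Z$ earns exactly $|Z|$, and any other action earns at most $|Z|-1/2$. The regret is therefore at least $(L-X)/2$.

Under $\mu^-$, play the two actions of property 3 for $L$ and $T-L$ rounds. This earns $(|Z|-2)T+2L+T/2$. The agent earns at most $(|Z|-2)T+2L$ from $Z$. By properties 1 and 2, it earns at most $(T-X)/2$ from $H$. Its regret is therefore at least $X/2$.

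The two expected regrets sum to at least $L/2$, so one of them is at least $L/4$. ∎

### A.10 Proof of Proposition 4.2

We use Theorem 15.2 of [11]. For $k\ge2$ and $T\ge k-1$, every $k$-armed bandit policy has expected regret at least $\sqrt{(k-1)T}/27$ on some instance with unit-variance Gaussian rewards and means in $[0,1]$.

If $\mathcal A\ne2^{[K]}$ is series-parallel, then its decomposition contains a union. Two arms on opposite sides of that union are never pulled together. Place a two-armed Gaussian instance on them, and give all other arms reward $0$. Any policy then yields a two-armed policy with no larger regret: a round using neither arm is simulated by pulling one of them and ignoring the result. This proves the first claim.

For the second, split the arms into $k$ blocks of size $m$, and let the actions be the subsets of single blocks. This family is a union of products. Give all arms in a block the same constant mean and the same noise. Pulling a whole block then gives the same information as pulling a nonempty part of it, and at least as much mean reward. The problem reduces to a $k$-armed bandit with regret multiplied by $m$. ∎

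### A.11 Proof of Theorem 4.5: Optimality of the Ratios

Both parts follow from one construction. It uses a shrinking sequence of useful sets, as does the triangular instance for online matching [8].

**The family.** Choose integers $q\ge2$, $D\ge1$ and $m=r_0>r_1>\dots>r_D=p\ge1$ such that
$$\Lambda:=\sum_{d=0}^{D-1}\frac{r_d-r_{d+1}}{r_d}\le1 .$$
Take a complete $q$-ary tree of depth $D$ and place $p$ arms at each leaf, so that $K=pq^D$. Let $S_v$ be the set of arms below node $v$. A set $A$ is an action if $|A\cap S_v|\le r_d$ for every depth $d$ and every node $v$ of that depth. This is a laminar matroid.

**The adversary.** All initial means equal $1$. Time is divided into phases $0,\dots,D$. Phase $d<D$ has $T_d=\lfloor T(r_d-r_{d+1})/r_d\rfloor$ rounds, and phase $D$ has the remaining $T_D\le(1-\Lambda)T+D$ rounds.

Phase $d$ has an active node $v_d$ of depth $d$, starting with the root. When an arm of $S_{v_d}$ is pulled in phase $d$, its next mean stays at $1$. When any other arm is pulled, its next mean becomes $0$. At the end of phase $d<D$, the adversary lets $v_{d+1}$ be a child of $v_d$ whose arms received the fewest pulls in that phase. After round $T$, it fills the unspecified entries with $1$ for the arms of $S_{v_D}$ and with $0$ for the others.

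**The reward of the agent.** For $d<D$, let $X_d$ count the pulls of $S_{v_d}$ in phase $d$. Then $X_d\le r_dT_d\le(r_d-r_{d+1})T$, so $X=\sum_{d<D}X_d$ satisfies $X+pT\le mT$. Each arm yields at most one unit of reward after leaving the active set. Using $pD\le K$, we obtain
$$F^\mu(N)\le X+pT_D+K\le X+pT-p\Lambda T+2K\le\Big(1-\frac{p\Lambda}m\Big)(X+pT)+2K.\tag{11}$$

**The optimum.** Define a count vector $z$ as follows. For $i\in S_{v_d}\setminus S_{v_{d+1}}$, let $z_i$ be the number of pulls of $i$ in phase $d$. For $i\in S_{v_D}$, let $z_i=T$. The first $z_i$ means of each arm equal $1$. By the choice of the nodes $v_{d+1}$,
$$F^\mu(z)\ge(1-1/q)X+pT .$$

We check that $z\in\mathcal N_T$. Clearly $z_i\le T$. For an active node,
$$\sum_{i\in S_{v_d}}z_i\le\sum_{d'=d}^{D-1}X_{d'}+pT\le r_dT .$$
For any other node $v$ of depth $d$, we have $z_i\le N_i$ on $S_v$. The agent's actions were feasible, so again $\sum_{i\in S_v}z_i\le r_dT$.

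Now apply the wrap-around rule [13]. List $z_i$ consecutive copies of each arm, in the order of the leaves, and deal the list cyclically to the $T$ rounds. The copies of each arm, and those of each set $S_v$, occupy consecutive positions. Every round therefore receives each arm at most once, and at most $r_d$ arms below each node of depth $d$. Hence $z\in\mathcal N_T$, and
$$\mathrm{OPT}(\mu)\ge\max\{(1-1/q)(X+pT),\ T\}.\tag{12}$$

Let $\bar\alpha=\frac q{q-1}\big(1-\frac{p\Lambda}m\big)$. By (11) and (12), for every $\alpha>\bar\alpha$,
$$R^\pi_\alpha(T)\ge(\alpha-\bar\alpha)\,\mathrm{OPT}(\mu)-2K\ge(\alpha-\bar\alpha)T-2K .$$

**Part (a).** Take $p=\lceil m/e\rceil$, $D=m-p$ and $r_d=m-d$. Then $\Lambda=\sum_{r=p+1}^m1/r\le\log(m/p)\le1$. As $m\to\infty$, we have $\Lambda\to1$ and $p/m\to1/e$. Thus $\bar\alpha<\alpha$ when $m$ and $q$ are large enough.

**Part (b).** Take $D=1$ and $p=\lfloor m/2\rfloor$. The constraints at the leaves are vacuous, so the actions are all sets of at most $m$ arms. Moreover,
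$$1-\frac{p\Lambda}m=1-\frac{p(m-p)}{m^2}=\alpha_m,$$
so $\bar\alpha<\alpha$ for large $q$. If $K$ is not a multiple of $p$, use $q=\lfloor K/p\rfloor$ and give the remaining arms mean $0$.

Finally, the interaction with a deterministic policy involves no randomness. It can be simulated beforehand, and the resulting table can be fixed in advance. ∎

### A.12 Lemma for Concentration

**Lemma A.4.** For every policy and either type of adversary, $\mathbb P(E^c)\le1/T$.

*Proof.* Fix $i$ and $1\le h\le n\le T$. Let $\epsilon_t$ indicate that round $t$ contains a pull of arm $i$ numbered in $\{n-h+1,\dots,n\}$. Let $S$ be the sum of the noise terms of these pulls. Each $\epsilon_t$ is determined before the noise of round $t$ is drawn, and $\sum_t\epsilon_t\le h$.

Iterating the conditional sub-Gaussian bound gives $\mathbb E\exp(\lambda S-\frac{\lambda^2}2\sum_t\epsilon_t)\le1$ for every real $\lambda$. Hence $\mathbb Ee^{\lambda S}\le e^{\lambda^2h/2}$, and the Chernoff bound gives
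$$\mathbb P(|S|>\beta\sqrt h)\le2e^{-\beta^2/2}=\frac1{KT^3}.$$
A union bound over the at most $KT^2$ triples $(i,n,h)$ completes the proof. ∎
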